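# Pointwise Oracle Inequalities for Every Learner under Runtime Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score that informs a decision should predict the outcome under that decision, often from only some of the confounders recorded in the training data. For this problem, Coston, Kennedy and Chouldechova bound the pointwise error of a doubly-robust learner by an oracle error plus a product of nuisance errors, provided the second-stage regression is stable. We remove the stability requirement. Given any learner, we construct a predictor whose mean squared error at each point is at most $3R+4\rho^2\Delta$. For binary outcomes, $R$ and $\rho$ are the risk and sub-Gaussian scale of the learner trained on a fraction of the true potential outcomes, and $\Delta$ is a weighted sum of squared doubly-robust biases. A simpler predictor is never worse than this oracle when either nuisance estimate is correct. We find the exact threshold for the fraction, show that the remainder is optimal in order, and extend the bound to general outcomes. The guarantees are statistical: for a general learner, the predictors take exponential time to compute.

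## 1 Introduction

Risk assessments in child welfare, lending and medicine estimate how likely an event is if a given action is taken. Their training data reflect past decisions, and some of the information behind those decisions may be unavailable or prohibited when the tool is used. Coston, Kennedy and Chouldechova [1] call this **runtime confounding**. They propose estimating a propensity score and an outcome regression from all the confounders, and then regressing a doubly-robust pseudo-outcome on the permitted predictors.

Their main result [1, Theorem 3.1] concerns the prediction for an individual case. It bounds the error at a point by the error of an oracle that sees the potential outcomes, plus the product of the two first-stage errors. Such a bound lets a practitioner carry a guarantee for ordinary regression over to counterfactual prediction.

The theorem assumes that the second-stage regression is stable. Conditions of this kind have been verified mainly for linear smoothers, and methods that threshold, select or tune on the labels are not linear. We ask what can be guaranteed at a single point when all we know about a learner is how it performs on the oracle's data, at the true distribution.

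**Contributions:** Our approach is to estimate the sampling distribution of the oracle's prediction by a signed measure. We (1) give a predictor that, when either nuisance estimate is correct, has the oracle's mean and no more than its variance at every point [§3.2]; (2) prove an additive pointwise oracle inequality for every learner, with explicit constants, and a comparison under all convex losses [§3.3]; (3) extend it to oracles that see general real-valued outcomes [§3.4]; and (4) show that neither the order of the remainder nor the oracle's share of the labels can be improved [§4]. Proofs are in the appendix.

### 1.1 Related work

The bound in [1] rests on the first version of Kennedy's analysis of pseudo-outcome regression [2]. The published version of [2] uses a different stability condition and verifies it for linear smoothers. Rambachan et al. [3] give an analogue for integrated error, and McClean et al. [4] leave open whether other estimators qualify. For linear smoothers these results give an asymptotic expansion, which is finer than a risk bound. Our results are finite-sample and place no condition on the learner.

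Foster and Syrgkanis [5] allow a general second-stage algorithm, but assume that it has small excess risk under the *estimated* nuisances. Lan and Syrgkanis [6] aggregate given candidate models with a doubly-robust remainder. Both control population-averaged loss. To our knowledge, no earlier result transfers the pointwise risk of an arbitrary learner.

Smoothness of the nuisances can be used to improve on the product remainder for conditional treatment effects [7, 8]. Like [1], we assume no such structure. In that case the product is unavoidable even for average effects [9, 10].

Several of our tools are borrowed. Signed weights give unbiased losses under label noise [11], and doubly-robust U-statistics appear in [12]. Averaging a learner over subsamples is subagging [13], which is known to confer other kinds of stability [14]. We use Hoeffding's decomposition [15] and multilinear extensions [16]. Our basic lemma is related to the $\chi^2$ description of the "less noisy" order on channels [17], and our treatment of a non-monotone distribution estimate resembles rearrangement [18]. The lower bounds adapt the sign mixtures of [19] and the wiretap and soft-covering arguments of [20, 21].

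## 2 Problem setting

We observe iid copies of $(V,Z,A,Y)$. The predictors $V$ are available at runtime, the confounders $Z$ are not, and $X=(V,Z)$. For a fixed decision $a$, the target is $\nu(v)=\mathbb E[Y^a\mid V=v]$. The nuisance functions are $\pi(x)=\mathbb P(A=a\mid X=x)$ and $\mu(x)=\mathbb E[Y^a\mid X=x]$.

**Condition 2.1 (Causal assumptions).** $Y^a\perp A\mid X$; $Y=Y^a$ when $A=a$; and $\pi\ge\epsilon>0$.

**Condition 2.2 (Sample splitting).** The estimates $\hat\mu$ and $\hat\pi\in[\epsilon,1]$ are trained on samples independent of each other and of the $n$ second-stage observations.

**Identifications.** Define the pseudo-outcome
$$\phi=\hat\mu(X)+\frac{\mathbb I\{A=a\}}{\hat\pi(X)}\big(Y-\hat\mu(X)\big).$$
Write $\mathbb E_1$ for expectation with the first stage held fixed. Given $V=v$ and the first stage, $\phi$ has variance $\sigma^2(v)$, assumed finite, and mean $\nu(v)+r(v)$, where
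$$r(v)=\mathbb E_1\Big[\frac{(\pi-\hat\pi)(\mu-\hat\mu)}{\hat\pi}\,\Big|\,V=v\Big].$$
Let $e_\pi(v)=\mathbb E[(\hat\pi-\pi)^2\mid V=v]$ and $e_\mu(v)=\mathbb E[(\hat\mu-\mu)^2\mid V=v]$. As in [1], Cauchy–Schwarz and Condition 2.2 give
$$\mathbb E\,r(v)^2\le\epsilon^{-2}e_\pi(v)e_\mu(v).\tag{1}$$

**Miscellaneous notation.** Unless stated otherwise, we condition on the design $V_1,\dots,V_n$ and on any random seed of the learner. Averaging our bounds over the design, or over $v$, gives unconditional or integrated versions. We write $r_i=r(V_i)$, and similarly for other functions of $V$.

Except in §3.4 we assume $0<\nu<1$ and put $s=\nu(1-\nu)$. A target with a known bound can be rescaled to this range.

**Definition 2.1 (Learner and oracle).** Fix a point $v$ and *label rates* $p_i\in(0,1]$. Let $B\subseteq\{1,\dots,n\}$ be a random set whose law is known, depends only on the design, and satisfies
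$$\mathbb P(S\subseteq B)\le\prod_{i\in S}p_i\quad\text{for all }S.\tag{2}$$
A *learner* is any real function $T(B,y)$ of $B$ and labels $y\in\{0,1\}^B$. It may depend on $v$ and the design in any way. With $Y_i^*\sim\mathrm{Bernoulli}(\nu_i)$ drawn independently of each other and of $B$, the *oracle* predicts $\tilde\nu(v)=T(B,Y_B^*)$. Its risk and sub-Gaussian scale are
$$R=\mathbb E(\tilde\nu(v)-\nu(v))^2,\qquad \rho=\inf\Big\{t>0:\ \mathbb E\,e^{(\tilde\nu(v)-\mathbb E\tilde\nu(v))^2/t^2}\le2\Big\}.$$

A uniform subset of size $m$ satisfies (2) with $p_i=m/n$. So does revealing each label independently with probability $p_i$, as in a trial randomized on $V$.

For binary outcomes, the $Y_i^*$ have exactly the law of the potential outcomes. For other outcomes they are two-valued responses with the same regression function. Section 3.4 treats the oracle that sees such outcomes themselves.

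Any learner can be evaluated by reading labels one at a time, choosing each from $B$ and the labels already read. Fix such a procedure. Let $I\subseteq B$ be the set it reads, and let $N$ be the set of units read in at least one possible run. Reading everything is always allowed, but local learners read much less.

**Condition 2.3 (Label rate).** For $i\in N$, $\gamma_i:=s_i-p_i\sigma_i^2\ge0$, with strict inequality if $r_i\ne0$.

This condition limits the number of labels the oracle receives. If $Y,\hat\mu\in[0,1]$, then $\sigma^2\le\epsilon^{-2}$. So if $s\ge2\gamma$, the constant rate $p_i=\gamma\epsilon^2$ gives $\gamma_i\ge\gamma$ however poor the first stage is. For binary outcomes and correct nuisances, the condition becomes $p_i\le p^*(V_i)$, where
$$p^*(v)=\frac{\nu(v)(1-\nu(v))}{\mathbb E[\mu(1-\mu)/\pi\mid V=v]+\mathrm{Var}(\mu\mid V=v)}\in[\epsilon,1].\tag{3}$$

Nuisance error enters our bounds through
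$$\Pi=\prod_{i\in I}\Big(1+\frac{r_i^2}{\gamma_i}\Big),\qquad \Delta=\max_{\text{runs}}\ \sum_{i\in I}\frac{r_i^2}{\gamma_i},$$
with $0/0=0$. Here $\Pi$ is evaluated on the oracle's run, so $1\le\Pi\le e^\Delta$.

## 3 Prediction methods

### 3.1 Standard practice: Doubly-robust (DR) regression

The DR method runs the learner on the pairs $(V_i,\phi_i)$. Theorem 3.1 of [1] states that
$$\mathbb E(\hat\nu_{\rm DR}(v)-\nu(v))^2\lesssim\text{oracle risk at }v+e_\pi(v)e_\mu(v)\tag{4}$$
under two conditions. The learner must commute with constant shifts of the response. It must also have errors of the same order for any two responses with the same conditional mean.

The method needs some such restriction. Consider a learner that truncates its labels to $[0,1]$ and averages them. On binary oracle data it is the sample mean. With $\hat\mu\in[0,1]$, however, truncation turns $\phi$ into $Y$ when $A=a$ and into $\hat\mu(X)$ otherwise. The bias $\mathbb E_1[(1-\pi)(\hat\mu-\mu)]$ then remains even if $\hat\pi=\pi$.

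### 3.2 A simple proposal: Signed-mean (SM) approach

We run the learner only on binary labels, and use the pseudo-outcomes to weight its outputs. For a function $g$, define
$$\hat{\mathcal L}g=\mathbb E_B\Big[\sum_{y\in\{0,1\}^B}g(T(B,y))\prod_{i\in B}\phi_i^{y_i}(1-\phi_i)^{1-y_i}\Big].\tag{5}$$
With $\nu_i$ in place of $\phi_i$, this would equal $\mathbb E\,g(\tilde\nu(v))$. Since $\phi_i$ may fall outside $[0,1]$, $\hat{\mathcal L}$ is a signed measure of total mass one.

> **Algorithm 1 (SM).**
> *Stage 1:* Learn $\hat\mu$ and $\hat\pi$, and form $\phi_1,\dots,\phi_n$.
> *Stage 2:* Output $\hat\nu_{\rm SM}(v)=\hat{\mathcal L}g$ for $g(t)=t$.

For a linear smoother, this is the DR method averaged over subsamples.

**Proposition 3.1.** *Under Conditions 2.1–2.3, for every learner,*
$$\mathbb E_1(\hat\nu_{\rm SM}(v)-\nu(v))^2\le\mathbb E_1\big[\Pi\,(\tilde\nu(v)-\nu(v))^2\big]\le e^{\Delta}R.$$
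*If $r_i=0$ on $N$, then $\hat\nu_{\rm SM}(v)$ has the same mean as $\tilde\nu(v)$ and no larger variance.*

So if either nuisance estimate is correct, SM is at least as accurate as the oracle at every point, design and sample size. If $\Delta\to0$, its risk is at most $(1+o(1))R$. For large $\Delta$, however, the bound grows exponentially. Our next method avoids this.

### 3.3 Our main proposal: Signed-tail (ST) approach

A mean is an integral of tail probabilities. We map each estimated tail probability into $[0,1]$ before integrating, using
$$\psi(x)=\frac{x^2}{x^2+(1-x)^2},\qquad x\in\mathbb R.$$

> **Algorithm 2 (ST).**
> *Stage 1:* Learn $\hat\mu$ and $\hat\pi$, and form $\phi_1,\dots,\phi_n$.
> *Stage 2:* Compute $\hat G(u)=\hat{\mathcal L}\,\mathbb I\{\cdot>u\}$ and output
> $$\hat\nu_{\rm ST}(v)=\int_0^\infty\psi(\hat G(u))\,du-\int_{-\infty}^0\big\{1-\psi(\hat G(u))\big\}\,du.$$

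The algorithm does not use $R$, $\rho$ or $\Delta$.

**Theorem 3.1.** *Under Conditions 2.1–2.3, the following hold for every learner and every point $v$.*

*(a) For every convex $\ell:\mathbb R\to[0,\infty)$,*
$$\mathbb E_1\,\ell(\hat\nu_{\rm ST}(v))\le2\,\mathbb E_1\big[\Pi\,\ell(\tilde\nu(v))\big].$$

*(b) The pointwise error satisfies*
$$\mathbb E_1(\hat\nu_{\rm ST}(v)-\nu(v))^2\le3R+4\rho^2\Delta.$$

Both $R$ and $\rho$ describe the oracle at the true distribution. The learner may be discontinuous, and it may be arbitrarily inaccurate under any other distribution. Part (a) transfers absolute error, higher moments and exponential deviation bounds through one predictor. Combining (b) with (1) gives a bound in the form of (4).

**Corollary 3.1.** *Suppose also that $\gamma_i\ge\gamma>0$ almost surely on $N$, and let $k=|N|\ge1$. Then*
$$\mathbb E(\hat\nu_{\rm ST}(v)-\nu(v))^2\le3R+\frac{4k\rho^2}{\gamma\epsilon^2}\cdot\frac1k\sum_{i\in N}e_\pi(V_i)\,e_\mu(V_i).$$

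The factor $k\rho^2$ measures how much the learner can amplify nuisance error. It is bounded whenever a prediction based on $k$ units has sub-Gaussian fluctuations of the usual order $k^{-1/2}$, whatever its bias. We then recover oracle risk plus a local average of the product of nuisance errors.

In particular, the smooth-case rate of [1, Corollary 3.2] follows from an ordinary deviation bound for the oracle. Let $d_V$ and $d$ be the dimensions of $V$ and $X$.

**Corollary 3.2.** *In Corollary 3.1, let $k\asymp n^{2\beta_\nu/(2\beta_\nu+d_V)}$, and suppose $\mathbb P(|\tilde\nu(v)-\nu(v)|>x)\le Ce^{-kx^2/C}$ for all $x>0$. If $e_\mu\lesssim n^{-2\beta_\mu/(2\beta_\mu+d)}$ and $e_\pi\lesssim n^{-2\beta_\pi/(2\beta_\pi+d)}$ on $N$, then*
$$\mathbb E(\hat\nu_{\rm ST}(v)-\nu(v))^2\lesssim n^{-\frac{2\beta_\nu}{2\beta_\nu+d_V}}+n^{-\frac{2\beta_\mu}{2\beta_\mu+d}-\frac{2\beta_\pi}{2\beta_\pi+d}}.$$

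### 3.4 An extension: Oracles with general outcomes

Now let the oracle see $Y_i^*\sim Q_{V_i}$, where $Q_v$ is the law of a real-valued $Y^a$ given $V=v$. Let $T$ be any bounded measurable function of these labels. Such a learner can use features of $Q_v$ other than its mean, so the first stage must estimate the conditional law of $Y^a$ given $X$.

Call this estimate $\hat Q_X$. It takes the place of $\hat\mu$ in Condition 2.2. In (5), replace the weighted sum by integration against $\bigotimes_{i\in B}M_i$, where
$$M_i=\hat Q_{X_i}+\frac{\mathbb I\{A_i=a\}}{\hat\pi(X_i)}\big(\delta_{Y_i}-\hat Q_{X_i}\big).\tag{6}$$

Suppose the true and estimated conditional laws at $x=(v,z)$ have densities $f_x$ and $\hat f_x$ with respect to $Q_v$. These densities are used only in the analysis. Put
$$e_f(v)=\mathbb E\Big[\int(\hat f_X-f_X)^2\,dQ_v\,\Big|\,V=v\Big].$$

**Theorem 3.2.** *Assume Conditions 2.1 and 2.2. For $i\in N$, suppose that $e_f(V_i)<\infty$, that $\mathbb E_1[\int\hat f_X^2\,dQ_V\mid V=V_i]\le K$ almost surely, and that $p_i\le\epsilon^2/(4K)$. Then*
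$$\mathbb E(\hat\nu_{\rm ST}(v)-\nu(v))^2\le3R+\frac{8\rho^2}{\epsilon^2}\sum_{i\in N}e_\pi(V_i)\,e_f(V_i).$$

## 4 Lower bounds

Our bounds differ from (4) in the form of the remainder and in the number of labels the oracle sees. Both differences are necessary. The results below apply to every estimator, including one that knows the learner and the family of laws.

**Theorem 4.1 (The remainder).** *Let $k\ge1$, $n\ge4k$, $0<\delta\le1/8$ and $0<b\le1/4$. Let $B$ be a uniform subset of size $k$, and let $\hat\mu=\hat\pi=1/2$. There are a design, a point $v$ and a finite family of laws with binary outcomes such that*
$$\epsilon=\tfrac14,\qquad\gamma_i\ge\tfrac1{10},\qquad|r_i|=\delta,\qquad e_\pi e_\mu\le\delta^2,\qquad e_\pi(v)=0,$$
*and every estimator of $\nu(v)$ has maximum mean squared error at least $b^2/2$. Throughout the family:*

*(a) one learner has $R\le b^2/(4k\delta^2)$ and $b^2\le\rho^2\Delta\le15b^2$;*

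*(b) another learner has $R\le4b^2e^{-2k\delta^2}$.*

*The lower bound and (b) also hold for a family with three-valued outcomes and $e_\pi e_\mu\equiv0$, when the oracle sees the potential outcomes themselves.*

By (a), Theorem 3.1(b) is attained up to a constant whenever $k\delta^2\ge1$, for every $b$. By (b), no method satisfies (4) for all learners, and $\rho^2$ cannot be replaced by the oracle's variance. Part (b) also shows that a multiplicative comparison with $R$, as in Proposition 3.1, must lose a factor exponential in $\Delta$. The last statement shows that $e_f$ cannot be replaced by $e_\mu$ in Theorem 3.2.

**Theorem 4.2 (The label rate).** *Let $H$ be any law of $(Z,A,Y^a)$ satisfying Condition 2.1 with $X=Z$, with $Y^a$ binary and nonconstant. Let $p^*$ be its value of (3). Suppose labels are revealed independently with probability $p\in(p^*,1]$.*

*For every $\eta>0$ there is $c>0$ such that, for all large $n$, there are a learner, a point $v$ and a finite family of laws with these properties, where risks are averaged over the design:*

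1. *The propensity is that of $H$, and the law of $(Z,A,Y^a)$ given $V$ is within $\eta$ of $H$ in total variation.*
2. *The oracle's risk at $v$ is at most $e^{-cn}$ throughout the family.*
3. *Every estimator has maximum risk at $v$ at least $c$.*

The propensity is known in this family, so we may take $\hat\pi=\pi$ and the nuisance remainder vanishes. Conversely, take $p<p^*$ and let $\hat\mu$ be the outcome regression of $H$. Since $\phi$ is bounded, Condition 2.3 holds for all laws with property 1 once $\eta$ is small.

Thus $p^*$ is an exact threshold. Below it, every learner can be matched at every point with constant one. Above it, some learner cannot be matched within any subexponential factor.

## 5 Conclusion

A pointwise doubly-robust oracle inequality does not require a stable second stage. It holds for every learner once the pseudo-outcomes are used to weight the learner's outputs. The oracle may see labels at any rate up to $s/\sigma^2$, and nuisance error costs $\rho^2\Delta$. Neither can be improved in general.

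The main limitation is computation. Appendix A gives a polynomial-time implementation for learners with polynomially many memory states. We do not have one for general learners.

## A Details on the proposed procedures

Direct evaluation of (5) takes at most $3^n$ calls to the learner. The function $\hat G$ is a step function, so the integrals in Algorithm 2 are finite sums.

Suppose labels are revealed independently, and the learner scans $k$ units in a fixed order while keeping one of at most $L$ states. Put weight one on the initial state. At unit $i$, pass each state's weight to its successors under "hidden", "0" and "1", multiplied by $1-p_i$, $p_i(1-\phi_i)$ and $p_i\phi_i$ respectively. The final weights give $\hat{\mathcal L}$ in $O(kL)$ arithmetic operations. This is polynomial for any function of a fixed number of counts.

## B Proofs and derivations

In B.1–B.4 the first stage is fixed until we say otherwise, and we drop the subscript on $\mathbb E_1$. We write $Mh=\int h\,dM$, $\tilde\nu=\tilde\nu(v)$, and $Q_i$ for the law of $Y_i^*$.

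### B.1 A comparison lemma

**Lemma B.1.** *Let $M_i$ be independent random signed measures of total mass one, whose total variation norms have finite second moments. Put $\bar M_i=\mathbb EM_i$. Suppose that for $i\in N$ and all bounded $h$,*
$$\mathrm{Var}(M_ih)\le\Lambda_i\mathrm{Var}_{Q_i}(h),\qquad(\bar M_ih-Q_ih)^2\le\chi_i^2\,\mathrm{Var}_{Q_i}(h).\tag{7}$$
*Suppose $p_i\Lambda_i\le1$, strictly if $\chi_i>0$, and set $c_i=1+\chi_i^2/(1-p_i\Lambda_i)$.*

*For bounded $g$, let $F_B(y)=g(T(B,y_B))$ and $\hat{\mathcal L}g=\mathbb E_B[(\bigotimes_{i\in B}M_i)F_B]$. Then*
$$\mathbb E(\hat{\mathcal L}g)^2\le\mathbb E\Big[g(\tilde\nu)^2\prod_{i\in I}c_i\Big].\tag{8}$$

*Proof.* The function $F_B$ depends only on coordinates in $B\cap N$. All the $M_i$ have mass one, so we may take every product of measures over $N$. Put $D_i=M_i-\bar M_i$ and $\Psi_i=\bar M_i+\sqrt{p_i}\,D_i$.

*Step 1: averaging over $B$ shrinks the noise.* For $S\subseteq N$, let
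$$D_S=\bigotimes_{i\in S}D_i\otimes\bigotimes_{i\in N\setminus S}\bar M_i.$$
For any bounded $F$ we have $(\bigotimes_iM_i)F=\sum_SD_SF$. The terms are orthogonal, because the $D_i$ are independent with mean zero.

Each $D_i$ has total mass zero, so $D_SF_B=0$ unless $S\subseteq B$. By Cauchy–Schwarz and (2),
$$(\mathbb E_BD_SF_B)^2\le\Big(\prod_{i\in S}p_i\Big)\,\mathbb E_B(D_SF_B)^2.$$
Take expectations, sum over $S$, and use orthogonality again:
$$\mathbb E(\hat{\mathcal L}g)^2\le\mathbb E_B\sum_S\Big(\prod_{i\in S}p_i\Big)\mathbb E(D_SF_B)^2=\mathbb E_B\,\mathbb E\Big[\Big(\big(\textstyle\bigotimes_i\Psi_i\big)F_B\Big)^2\Big].\tag{9}$$

*Step 2: one coordinate.* Let $\theta=p_i\Lambda_i$ and $w^2=\mathrm{Var}_{Q_i}(h)$. By (7) and Cauchy–Schwarz,
$$(\bar M_ih)^2\le(|Q_ih|+\chi_iw)^2\le c_i\{(Q_ih)^2+(1-\theta)w^2\}.$$
Since $c_i\ge1$,
$$\mathbb E(\Psi_ih)^2\le(\bar M_ih)^2+\theta w^2\le c_i\,Q_i(h^2).\tag{10}$$

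*Step 3: follow the labels that are read.* We claim that for any bounded $F$ computed by a procedure that reads the set $I(y)$,
$$\mathbb E\Big[\Big(\big(\textstyle\bigotimes_j\Psi_j\big)F\Big)^2\Big]\le\displaystyle\int F(y)^2\prod_{j\in I(y)}c_j\ \prod_jQ_j(dy_j).$$
We use induction on the number of coordinates. If nothing is read, $F$ is constant and both sides equal $F^2$.

Otherwise let $i$ be the first coordinate read. Condition on $(\Psi_j)_{j\ne i}$ and apply (10) to $h(y_i)=(\bigotimes_{j\ne i}\Psi_j)F(y_i,\cdot)$. The left side is then at most $c_i\int\mathbb E[h(y_i)^2]\,Q_i(dy_i)$. For each $y_i$, the rest of the procedure computes $F(y_i,\cdot)$, so the induction hypothesis bounds $\mathbb E[h(y_i)^2]$. This proves the claim.

Applying the claim to each $F_B$ in (9) gives (8). ∎

### B.2 Proof of Proposition 3.1 (error of the SM method)

Take $M_i=\phi_i\delta_1+(1-\phi_i)\delta_0$, which gives (5). With $h'=h(1)-h(0)$,
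$$M_ih=h(0)+\phi_ih',\qquad Q_ih=h(0)+\nu_ih',\qquad\mathrm{Var}_{Q_i}(h)=s_ih'^2.$$
So (7) holds with $\Lambda_i=\sigma_i^2/s_i$ and $\chi_i^2=r_i^2/s_i$. Then $c_i=1+r_i^2/\gamma_i$, and
$$\mathbb E(\hat{\mathcal L}g)^2\le\mathbb E[\Pi\,g(\tilde\nu)^2].\tag{11}$$
The learner takes finitely many values, so we may use $g(t)=t-\nu(v)$. Since $\hat{\mathcal L}1=1$, this proves the risk bound.

If $r_i=0$ on $N$, then $\bar M_i=Q_i$ there, and independence gives $\mathbb E\hat\nu_{\rm SM}(v)=\mathbb E\tilde\nu$. Taking $g(t)=t-\mathbb E\tilde\nu$ in (11) compares the variances. ∎

### B.3 Proof of Theorem 3.1 (error of the ST method) and its corollaries

Write $\hat\nu=\hat\nu_{\rm ST}(v)$.

*Part (a).* Since $x^2+(1-x)^2\ge1/2$ for all real $x$,
$$0\le\psi(x)\le2x^2,\qquad0\le1-\psi(x)\le2(1-x)^2.$$
For every $b\in\mathbb R$, the definition of $\hat\nu$ gives
$$\hat\nu-b=\int_b^\infty\psi(\hat G(u))\,du-\int_{-\infty}^b\{1-\psi(\hat G(u))\}\,du.$$
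Hence $(\hat\nu-b)_+\le2\int_b^\infty\hat G(u)^2du$. Applying (11) to $g=\mathbb I\{\cdot>u\}$ and integrating,
$$\mathbb E(\hat\nu-b)_+\le2\int_b^\infty\mathbb E[\Pi\,\mathbb I\{\tilde\nu>u\}]\,du=2\,\mathbb E[\Pi(\tilde\nu-b)_+].$$
Since $1-\hat G(u)=\hat{\mathcal L}\,\mathbb I\{\cdot\le u\}$, the same argument gives
$$\mathbb E(b-\hat\nu)_+\le2\,\mathbb E[\Pi(b-\tilde\nu)_+].$$

The function $\hat G$ equals one below $\inf T$ and zero above $\sup T$. So both $\hat\nu$ and $\tilde\nu$ lie in $[\inf T,\sup T]$. Let $t_0$ minimize $\ell$ on this interval. By convexity there are nonnegative measures $\alpha_+,\alpha_-$ such that, on the interval,
$$\ell(t)=\ell(t_0)+\int(t-b)_+\,\alpha_+(db)+\int(b-t)_+\,\alpha_-(db).$$
Integrate the two inequalities against these measures. For the constant term, use $\ell(t_0)\ge0$ and $\Pi\ge1$. This proves (a).

*Part (b).* Let $\bar t=\mathbb E\tilde\nu$ and $w^2=\mathrm{Var}(\tilde\nu)$. If $\rho=0$, then (a) with $\ell(t)=(t-\bar t)^2$ gives $\hat\nu=\bar t$ almost surely, and we are done. Otherwise Jensen's inequality gives $w^2\le\rho^2\log2$.

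If $\Delta\le1$, apply (a) with $\ell(t)=(t-\bar t)^2$ and use $e^\Delta\le1+(e-1)\Delta$:
$$\mathbb E(\hat\nu-\bar t)^2\le2e^\Delta w^2\le2w^2+2(e-1)(\log2)\,\rho^2\Delta.$$

If $\Delta>1$, apply (a) with $\ell(t)=e^{(t-\bar t)^2/\rho^2}$ to get $\mathbb E\ell(\hat\nu)\le4e^\Delta$. By Jensen's inequality,
$$\mathbb E(\hat\nu-\bar t)^2\le\rho^2(\log4+\Delta)\le(1+\log4)\,\rho^2\Delta.$$

Both numerical coefficients of $\rho^2\Delta$ are below $2.4$. Using $(x+y)^2\le3x^2+\frac32y^2$,
$$\mathbb E(\hat\nu-\nu(v))^2\le3(\bar t-\nu(v))^2+\tfrac32\big(2w^2+2.4\rho^2\Delta\big)\le3R+4\rho^2\Delta.\qquad∎$$

*Corollary 3.1.* We have $\Delta\le\gamma^{-1}\sum_{i\in N}r_i^2$, and neither $R$ nor $\rho$ depends on the first stage. Average (b) over the first stage and apply (1). ∎

*Corollary 3.2.* Integrating the deviation bound gives $R\lesssim1/k$, and shows that $\tilde\nu-\nu(v)$ has sub-Gaussian norm $O(k^{-1/2})$. Centering increases this norm by at most a constant factor, so $k\rho^2\lesssim1$. Apply Corollary 3.1. ∎

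### B.4 Proof of Theorem 3.2 (general outcomes)

We verify (7) for the measures (6), which have mass one and bounded total variation. Subtracting a constant, assume $Q_ih=0$. Then
$$M_ih=\Big(1-\frac{\mathbb I\{A_i=a\}}{\hat\pi}\Big)\hat Q_{X_i}h+\frac{\mathbb I\{A_i=a\}}{\hat\pi}\,h(Y_i^a).$$
Both coefficients are at most $1/\epsilon$ in absolute value. Also $\mathbb E\,h(Y_i^a)^2=Q_i(h^2)$, and
$$(\hat Q_{X_i}h)^2=\Big(\int(\hat f_{X_i}-1)h\,dQ_i\Big)^2\le\Big(\int\hat f_{X_i}^2\,dQ_i-1\Big)Q_i(h^2).$$
Therefore $\mathbb E(M_ih)^2\le2K\epsilon^{-2}Q_i(h^2)$. We take $\Lambda_i=2K/\epsilon^2$, so that $p_i\Lambda_i\le1/2$.

By Condition 2.1,
$$\bar M_ih-Q_ih=\mathbb E\Big[\frac{\pi-\hat\pi}{\hat\pi}\int(f_X-\hat f_X)h\,dQ_i\,\Big|\,V=V_i\Big].$$
Two applications of Cauchy–Schwarz show that we may take
$$\chi_i^2=\epsilon^{-2}\,\mathbb E[(\pi-\hat\pi)^2\mid V=V_i]\ \mathbb E\Big[\int(f_X-\hat f_X)^2dQ_i\,\Big|\,V=V_i\Big].$$
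Hence $c_i\le1+2\chi_i^2$.

The proof in B.3 used only (11), the boundedness of $T$, and $1\le\Pi\le e^\Delta$. It therefore applies with $\Pi=\prod_{i\in I}c_i$ and $\Delta=2\sum_{i\in N}\chi_i^2$. Finally, average over the two independent first-stage samples, which turns $\chi_i^2$ into $\epsilon^{-2}e_\pi(V_i)e_f(V_i)$. ∎

### B.5 Proof of Theorem 4.1 (the remainder)

*The family.* Let $V\in\{0,1\}$ and $v=1$. Take the design $V_1=\dots=V_n=0$, whose probability can be made arbitrarily close to one. Let $Z=(Z',Z'')$ be uniform on $\{1,\dots,n^2\}\times\{\pm1\}$ and independent of $V$.

Index the family by $\omega\in\{\pm1\}$ and $u\in\{\pm1\}^{n^2}$. Put $\zeta=u_{Z'}Z''$, which is a fair sign, and set
$$\mu(0,Z)=\tfrac12+\omega\delta+\tfrac14\zeta,\qquad\pi(0,Z)=\tfrac12-2\omega\delta\zeta,$$
$$\mu(1,Z)=\tfrac12+\omega b,\qquad\pi(1,Z)=\tfrac12.$$
Given $X$, draw $Y^a\sim\mathrm{Bernoulli}(\mu)$ and $A$ independently. Set $Y=0$ when $A\ne a$.

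Then $\pi\in[1/4,3/4]$ and $e_\pi(1)=0$. At $V=0$, direct calculation gives
$$\nu=\tfrac12+\omega\delta,\quad r=-\omega\delta,\quad\sigma^2=\tfrac12,\quad e_\pi e_\mu=4\delta^2\big(\delta^2+\tfrac1{16}\big)\le\delta^2.$$
Since $p_i\le1/4$, we have $\gamma_i\ge15/64-1/8>1/10$.

*The lower bound.* Give $(\omega,u)$ the uniform prior. With probability at least $1/2$, the $Z_i'$ are distinct. On this event, the $\zeta_i$ are independent fair signs given $\omega$ and all the $Z_i$. Averaging over $\zeta_i$,
$$\mathbb P(A_i=a)=\tfrac12,\qquad\mathbb P(A_i=a,Y_i=1)=\tfrac14+\tfrac{\omega\delta}2-\tfrac{\omega\delta}2=\tfrac14.$$
So on this event the data are independent of $\omega$. Since $\nu(1)=1/2+\omega b$, the Bayes risk is at least $b^2/2$.

*Part (a).* Let $\bar Y$ be the mean of the $k$ oracle labels, and take $\tilde\nu=\frac12+\frac b\delta(\bar Y-\frac12)$. It is unbiased, with variance $s(0)b^2/(k\delta^2)\le b^2/(4k\delta^2)$.

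Hoeffding's inequality gives $\mathbb P(|\bar Y-\mathbb E\bar Y|>x)\le2e^{-2kx^2}$. Integrating it gives $\mathbb E\,e^{(2k/3)(\bar Y-\mathbb E\bar Y)^2}\le2$. As $\rho^2$ is also at least the variance,
$$\frac{s(0)b^2}{k\delta^2}\le\rho^2\le\frac{3b^2}{2k\delta^2}.$$
Now multiply by $\Delta=k\delta^2/\gamma_1$ and use $1/10\le\gamma_1\le s(0)$.

*Part (b).* Take $\tilde\nu=\frac12+b\,\mathrm{sign}(\bar Y-\frac12)$. It is wrong with probability at most $e^{-2k\delta^2}$, and then by at most $2b$.

*Three-valued outcomes.* At $V=0$, replace the potential outcome $0$ by $1/2$, and replace $1$ by an independent fair coin in $\{0,1\}$. Now $\mu=\hat\mu$ at $V=0$ and $\pi=\hat\pi$ at $V=1$, so $e_\pi e_\mu\equiv0$.

The new data are a randomization of the old, so the lower bound persists. The oracle recovers the old labels as $\mathbb I\{Y^a\ne1/2\}$, so (b) persists. ∎

### B.6 Proof of Theorem 4.2 (the label rate)

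Let $\mu$, $\pi$, $\nu_0$ and $\phi_0$ be the outcome regression, propensity, counterfactual mean and correct pseudo-outcome under $H$. Put $s_0=\nu_0(1-\nu_0)$ and $\sigma_0^2=\mathrm{Var}(\phi_0)$, so that $p^*=s_0/\sigma_0^2$. Set $Y=0$ when $A\ne a$.

*Step 1: one observation.* For $|h|\le\epsilon/2$, define $H_h$ by three rules:

- multiply the law of $Z$ by $1+h(\mu-\nu_0)$;
- replace $\mu$ by $\mu+h\mu(1-\mu)/\pi$;
- keep $\pi$ unchanged.

The counterfactual mean becomes $\nu_h=\nu_0+h\sigma_0^2+O(h^2)$. The likelihood ratio of $(Z,A,Y)$ with respect to $H$ is
$$\{1+h(\mu-\nu_0)\}\Big\{1+h\frac{\mathbb I\{A=a\}(Y-\mu)}\pi\Big\}=1+h(\phi_0-\nu_0)+O(h^2),$$
with a uniform remainder.

Let $\omega$ be a fair sign. Relative to the equal mixture of $H_h$ and $H_{-h}$, an observation from $H_{\omega h}$ has likelihood ratio $1+\omega\xi$, where $\xi=h(\phi_0-\nu_0)+O(h^2)$. Its mutual information with $\omega$ is therefore
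$$\iota=\tfrac12h^2\sigma_0^2+O(|h|^3).$$
An oracle record is hidden with probability $1-p$ and is otherwise $\mathrm{Bernoulli}(\nu_{\omega h})$. The same expansion gives it mutual information
$$\iota^*=\frac{p\,h^2\sigma_0^4}{2s_0}+O(|h|^3).$$
Since $p\sigma_0^2>s_0$, we can fix $h>0$ so small that $\iota<\iota^*$, $0<\nu_{-h}<\nu_h<1$, and $H_{\pm h}$ are within $\eta$ of $H$.

*Step 2: the family.* Choose $\iota<\lambda_1<\lambda_2<\lambda_3<\iota^*$ and $J=\lceil e^{n\lambda_2}\rceil$. Let $V$ be uniform on $\{\pm1\}^{2J}$. Under $P_j$, for $1\le j\le2J$, the law given $V$ is $H_{hV^{(j)}}$.

Let $v$ have its first $J$ coordinates equal to $1$ and the rest equal to $-1$. Then $\nu(v)=\nu_h$ for $j\le J$, and $\nu(v)=\nu_{-h}$ otherwise.

*Step 3: every estimator fails.* Under a reference law $P_0$, let $(Z,A,Y)$ follow the equal mixture, independently of $V$. The sample likelihood ratios are
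$$L_j=\prod_{i=1}^n\big(1+V_i^{(j)}\xi_i\big).$$
Under $P_0$, given all the $(Z_i,A_i,Y_i)$, they are iid with mean one. Split each $L_j$ according to whether it exceeds $e^{n\lambda_1}$. The lower part has second moment at most $e^{n\lambda_1}$, and the upper part has mean $P_1(\log L_1>n\lambda_1)$. Hence
$$\mathbb E_{P_0}\Big|\frac1J\sum_{j\le J}L_j-1\Big|\le\sqrt{e^{n\lambda_1}/J}+2P_1(\log L_1>n\lambda_1)\longrightarrow0.$$
The last probability vanishes by the law of large numbers, because the summands of $\log L_1$ have mean $\iota<\lambda_1$ under $P_1$.

The same bound holds for the average over $j>J$. So the two halves of the family have mixtures at total variation distance $o(1)$. Every estimator therefore has Bayes risk at least $(1-o(1))(\nu_h-\nu_{-h})^2/4$ under the uniform prior.

*Step 4: the oracle succeeds.* Let $L_j^*$ be the corresponding likelihood ratios of the oracle's data. The learner chooses $\hat\jmath$ to maximize $L_j^*$ and predicts $\nu_{hv^{(\hat\jmath)}}$.

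Under $P_j$, $\log L_j^*$ is a sum of $n$ bounded iid terms with mean $\iota^*>\lambda_3$. By Hoeffding's inequality, $P_j(L_j^*\le e^{n\lambda_3})\le e^{-c'n}$ for some $c'>0$.

For $l\ne j$, the signs $V_i^{(l)}$ are independent of the records, so $L_l^*$ has mean one. Markov's inequality and a union bound give
$$P_j(\hat\jmath\ne j)\le e^{-c'n}+2Je^{-n\lambda_3}.$$
This is exponentially small because $\lambda_2<\lambda_3$. The oracle's squared error is zero when $\hat\jmath=j$ and at most one otherwise. Taking $c$ small enough completes the proof. ∎
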